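\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=black,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\begin{document}
\title[Posterior convergence for $\alpha$-stable sheets]
{A short proof of posterior convergence for $\alpha$-stable sheets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chada, Lasanen and Roininen proved that the random walk discretizations of a
symmetric $\alpha$-stable sheet on $[0,1]^d$ converge in distribution in every
$L^p$, $1\le p<\infty$, and that the corresponding Bayesian posteriors converge
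weakly. We give a short proof which needs no series representation and no prior
knowledge of the sample paths. Two discretizations differ by a finite sum, this
sum is conditionally Gaussian, and Fatou's lemma passes the resulting bound to
the limit. The argument covers all $\alpha$ and $d$ at once and gives a rate. As
complements, we extend the theorem to fractional Sobolev spaces and show that,
for truncated LePage series, the posteriors converge weakly but not in total
variation.
\end{abstract}

\maketitle
\tableofcontents

\noindent\textbf{AMS subject classifications:} 60G52, 60G17, 62M40, 35R30.

\noindent\textbf{Keywords:} stable sheets, Bayesian inversion, Gaussian mixtures,
$L^p$-convergence.

\section{Introduction}

In a Bayesian inverse problem, noisy data and a prior distribution for an unknown
function are combined into a posterior distribution \cite{Stuart}. Computations
take place on a grid, so one needs to know that the posterior has a limit as the
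grid is refined.

When the unknown has jumps, $\alpha$-stable sheets are natural priors. For these
priors the existence of the limit is the main result of Chada, Lasanen and
Roininen \cite[Theorems 4.1 and 4.2]{CLR}. The difficulty is that, for
$\alpha<2$, the sheet has no moments of order $p\ge\alpha$. Its $L^p$-norm
therefore cannot be controlled by integrating pointwise moments. We show that one
conditioning, carried out on a finite grid, removes this difficulty.

\subsection{Related work}

Lassas and Siltanen \cite{LS} found that total variation priors can lose their
edge-preserving character under mesh refinement. Later alternatives include Besov
priors \cite{LSS}, heavy-tailed and infinitely divisible priors
\cite{Hosseini,Sullivan}, and the Cauchy difference priors of Markkanen et al.\
\cite{MRHL}, which motivate the discretization studied here.

The proof in \cite{CLR} has three stages. First the stable random measure is
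represented by a LePage series, using the three series theorem and a domain of
attraction argument (Theorem 3.5 there). Next the series is shown to converge in
$L^p$, using the It\^o--Nisio theorem and Khinchine's inequality, with separate
arguments for $p=1$, $1<p\le2$ and $p>2$ (Theorem 3.6). Finally the
discretization is applied term by term, separately for $\alpha<1$ and
$\alpha\ge1$, with a uniform estimate for the tail of the series (Lemma 3.11 and
Theorem 4.1).

The result can also be deduced from general theory. A L\'evy sheet has a version
with bounded, right-continuous paths \cite{AMSW,BP}, and bounded convergence
applies to that version. This moves the work into a stronger regularity theorem,
which rests on a decomposition into jumps and on maximal inequalities.
Alternatively, one can use integrability criteria for stable processes
\cite{CM}, \cite[Chapter 11]{ST}, or the theory of Banach spaces of stable type
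\cite{MW}, \cite[Chapter 9]{LT}. Among later papers, Suuronen et al.\ \cite{SSCR}
note the convergence of finite-dimensional distributions for $d=1$. Soto
\cite{Soto} proves functional and posterior convergence for stable neural network
priors by integrating pointwise moments, in the range $p<\alpha$.

Our ingredients are classical. The representation of a symmetric stable variable
as a Gaussian with random variance is standard \cite[Proposition 1.3.1]{ST}, and
conditionally Gaussian arguments for stable processes are familiar from Marcus and
Pisier \cite{MP}. Lemma \ref{lem:key} is a special case of the known fact that
$L^p$, $2\le p<\infty$, has stable type $\alpha$, and we prove it in full. The
step from priors to posteriors is the usual one \cite{CLR,Lasanen}. Our
observation is that this one inequality for finite sums, applied to the difference
of two discretizations, replaces all three stages above.

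\subsection{Our contribution}

Let $U$ be the sheet and $U^N$ its discretization with mesh $1/N$.
\begin{itemize}
\item[(i)] We prove Theorems 4.1 and 4.2 of \cite{CLR} for all $\alpha$, $d$ and
$1\le p<\infty$, including the fact that $U$ is an $L^p$-valued random variable.
They keep their numbers below. Beyond basic measure theory and probability, the
only input is the existence of positive stable laws on the real line.
\item[(ii)] The same proof shows that $\|U^N-U\|_p$ is $O(N^{-1/p})$ in
probability for $p\ge2$. It also gives convergence of the discretized priors and
posteriors in the Sobolev spaces $H^s_p$, $s<1/p$.
\item[(iii)] For a different approximation, the truncated LePage series,
\cite[Theorem 4.3]{CLR} asserts posterior convergence in total variation. We show
that this is false as stated, and prove weak convergence in its place.
\end{itemize}

\subsubsection{Outline}
Section \ref{sec:background} fixes notation and the assumptions on the likelihood.
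Section \ref{sec:sheets} defines the sheet and proves the inequality for finite
sums. The main theorems are proved in Section \ref{ssec:main}. The complements in
Section \ref{ssec:more} are not needed for them. Section \ref{sec:end} concludes.

\section{Background material}\label{sec:background}

\subsection{Notation and preliminaries}

We work on a complete probability space $(\Omega,\Sigma,P)$, and fix $d\ge1$ and
$0<r<\alpha\le2$. Put $T=[0,1]^d$. Points of $T$ are ordered coordinatewise,
$[0,x]=\{z\in T:z\le x\}$, and $|A|$ is the Lebesgue measure of $A$. Functions on
$T$ are real-valued and extended by zero to $\R^d$, and $\|\cdot\|_p$ is the
$L^p$-norm. Let $\xi\sim N(0,2)$, so that $\E e^{it\xi}=e^{-t^2}$, and put
$m_p=(\E|\xi|^p)^{1/p}$.

There is a random variable $S\ge0$ with
\begin{equation}\label{eq:S}
\E e^{-\lambda S}=\exp(-\lambda^{\alpha/2}),\qquad\lambda\ge0.
\end{equation}
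For $\alpha<2$ see \cite[Section XIII.6]{Feller}, and for $\alpha=2$ take $S=1$.
Since $s^{r/2}=c_r\int_0^\infty(1-e^{-\lambda s})\lambda^{-1-r/2}\,d\lambda$ for
$s\ge0$, with a constant $c_r>0$, we have
\[
\E S^{r/2}\le c_r\int_0^\infty\min(1,\lambda^{\alpha/2})\,
\lambda^{-1-r/2}\,d\lambda<\infty .
\]

\subsection{Bayesian inverse problems}

Let $F$ and $G$ be separable Banach spaces, containing the unknown and the data
respectively. Let $\Phi$ be a negative log-likelihood on $F\times G$. The
posterior for a prior $\mu$ on $F$ and data $y\in G$ is
\begin{equation}\label{eq:post}
\mu^y(du)=\frac{e^{-\Phi(u,y)}\,\mu(du)}{\int_Fe^{-\Phi(v,y)}\,\mu(dv)}.
\end{equation}

\begin{defn}
We call $\Phi$ \emph{admissible} if, for every $y\in G$, the function
$\Phi(\cdot,y)$ is finite, non-negative and continuous on $F$.
\end{defn}

Theorem 4.2 of \cite{CLR} assumes that $\Phi$ is non-negative, bounded on bounded
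sets (Condition WD2) and continuous in $u$ (Condition PC1). Every such $\Phi$ is
admissible. For admissible $\Phi$ we have $0<e^{-\Phi}\le1$, so \eqref{eq:post} is
well defined for every prior and every $y$.

\section{$\alpha$-stable random measures and sheets}\label{sec:sheets}

\begin{defn}
A \emph{symmetric $\alpha$-stable random measure} on $T$ is a family of random
variables $M(A)$, indexed by the Borel sets $A\subset T$, such that
\[
\E e^{itM(A)}=\exp(-|A|\,|t|^\alpha),\qquad t\in\R,
\]
and such that, for disjoint $A_1,A_2,\dots$, the variables $M(A_j)$ are
independent and $M(\bigcup_jA_j)=\sum_jM(A_j)$ almost surely. The
\emph{$\alpha$-stable sheet} is the random field $U(x)=M([0,x])$, $x\in T$.
\end{defn}

\subsection{Finite sums}

The constant in the next lemma does not depend on the number of terms.

\begin{lem}\label{lem:key}
Let $2\le p<\infty$. If $A_1,\dots,A_n\subset T$ are disjoint Borel sets of
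measure $1/n$, and $g_1,\dots,g_n\in L^p(\R^d)$ satisfy $\|g_j\|_p\le\delta$, then
\[
\E\Big\|\sum_{j=1}^nM(A_j)g_j\Big\|_p^r\le K_p\,\delta^r,
\qquad K_p=m_p^r\,\E S^{r/2}.
\]
\end{lem}

\begin{proof}
Let $W_1,\dots,W_n$ be copies of $n^{-2/\alpha}S$ and let $\xi_1,\dots,\xi_n$ be
copies of $\xi$, all independent. By \eqref{eq:S}, the sum $\sum_jW_j$ has the law
of $S$, and
\[
\E\exp\big(it\sqrt{W_j}\,\xi_j\big)=\E\exp(-t^2W_j)=\exp(-|t|^\alpha/n).
\]
Hence $\sum_jM(A_j)g_j$ has the law of $X=\sum_j\sqrt{W_j}\,\xi_jg_j$. Given
$W=(W_j)$, the variable $X(x)$ is distributed as $(\sum_jW_jg_j(x)^2)^{1/2}\xi$.
Tonelli's theorem and the triangle inequality in $L^{p/2}$ give
\begin{equation}\label{eq:gauss}
\E\big[\|X\|_p^p\,\big|\,W\big]
=m_p^p\,\Big\|\sum_jW_jg_j^2\Big\|_{p/2}^{p/2}
\le m_p^p\,\delta^p\Big(\sum_jW_j\Big)^{p/2}.
\end{equation}
As $r<p$, Jensen's inequality yields
$\E[\|X\|_p^r\mid W]\le m_p^r\delta^r(\sum_jW_j)^{r/2}$. Now take expectations.
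\end{proof}

\section{Posterior analysis}

\subsection{Approximations of the prior}

Let $\tau_Nx=\lceil Nx\rceil/N$, with the ceiling taken in each coordinate. The
discretization used in \cite{CLR} is the random step function
\[
U^N(x)=U(\tau_Nx),\qquad x\in T.
\]
For fixed $x$, the boxes $[0,\tau_{2^k}x]$ decrease to $[0,x]$. Countable
additivity of $M$ therefore gives $U^{2^k}(x)\to U(x)$ almost surely. In
particular $U$ has a version that is jointly measurable in $(\omega,x)$, namely
$\lim_kU^{2^k}(x)$ where this limit exists in $\R$, and $0$ elsewhere. From now on
$U$ is any jointly measurable version. By Fubini's theorem, almost surely
\begin{equation}\label{eq:ae}
U^{2^k}(x)\to U(x)\quad\text{for almost every }x\in T.
\end{equation}

\subsection{$L^p$-convergence}\label{ssec:main}

\begin{thm}\label{thm:prior}
Let $1\le p<\infty$ and $q=\max(p,2)$. Then $U$ is an $L^p(T)$-valued random
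variable, and
\begin{equation}\label{eq:rate}
\E\|U^N-U\|_p^r\le K_q\,(d/N)^{r/q},\qquad N\ge1.
\end{equation}
In particular, $U^N\to U$ in $L^p(T)$ in probability, and hence in distribution.
\end{thm}

\begin{proof}
Since $\|\cdot\|_p\le\|\cdot\|_2$ on $T$ for $p\le2$, we may assume that $p\ge2$.

Let $L\ge N$. Cut $(0,1]^d$ into half-open cubes $A_b$ of side $1/(NL)$, labelled
by their upper corners $b$. If $z$ is $\tau_Nx$ or $\tau_Lx$, then $[0,z]$ is, up
to a null set, the union of the $A_b$ with $b\le z$. Thus, almost surely,
\begin{equation}\label{eq:diff}
U^N-U^L=\sum_bM(A_b)\,g_b,\qquad
g_b(x)=1_{\{b\le\tau_Nx\}}-1_{\{b\le\tau_Lx\}}.
\end{equation}
Both indicators equal $1$ if $b\le x$, and both vanish if $b_i>x_i+1/N$ for some
$i$. So $g_b$ vanishes outside the $d$ slabs $\{x\in T:b_i-1/N\le x_i<b_i\}$, and
$\|g_b\|_p^p\le d/N$. By Lemma \ref{lem:key},
\begin{equation}\label{eq:cauchy}
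\E\|U^N-U^L\|_p^r\le K_p\,(d/N)^{r/p}.
\end{equation}
Let $L=2^k\to\infty$. Then \eqref{eq:ae} and Fatou's lemma, applied first in $x$
and then in $\omega$, give \eqref{eq:rate}.

As $U^N$ is a step function, \eqref{eq:rate} shows that $U\in L^p(T)$ almost
surely. For each $g\in L^p(T)$, the norm $\|U-g\|_p$ is measurable by Tonelli's
theorem. Since $L^p(T)$ is separable, $U$ is an $L^p(T)$-valued random variable.
\end{proof}

\begin{thm}\label{thm:posterior}
Let $1\le p<\infty$, let $\mu_N$ and $\mu$ be the laws of $U^N$ and $U$ on
$F=L^p(T)$, and let $\Phi$ be admissible. Then $\mu_N^y\to\mu^y$ weakly for every
$y\in G$.
\end{thm}

\begin{proof}
The function $\ell=e^{-\Phi(\cdot,y)}$ is continuous, with values in $(0,1]$. For
every bounded continuous $\varphi:F\to\R$, Theorem \ref{thm:prior} gives
\[
\int\varphi\,d\mu_N^y=\frac{\E[\varphi(U^N)\ell(U^N)]}{\E[\ell(U^N)]}
\longrightarrow\frac{\E[\varphi(U)\ell(U)]}{\E[\ell(U)]}=\int\varphi\,d\mu^y.
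\qedhere
\]
\end{proof}

This completes the proof of the main result.

\begin{remark}\label{rem:law}
The prior $\mu$ does not depend on how the sheet is constructed. The laws $\mu_N$,
the bound \eqref{eq:cauchy} and the almost sure convergence $U^{2^k}(x)\to U(x)$
depend only on the finite-dimensional distributions of $U$. So every jointly
measurable field with these distributions has the law $\mu=\lim_N\mu_N$ on
$L^p(T)$. This includes the LePage series used in \cite{CLR}.
\end{remark}

\subsection{Sobolev spaces and truncated series}\label{ssec:more}

Let $J^s$ be the Fourier multiplier with symbol $(1+|\zeta|^2)^{s/2}$, and let
$H^s_p$ be the Sobolev space on $\R^d$ with norm $\|J^su\|_p$. We use the
interpolation inequality
\begin{equation}\label{eq:interp}
\|J^sg\|_p\le C\,\|g\|_p^{1-s/\sigma}\,\|J^\sigma g\|_p^{s/\sigma},
\qquad 0<s<\sigma,\quad 1<p<\infty,
\end{equation}
which follows from \cite[Theorem 6.4.5]{BL}. The next result recovers the
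regularity statement \cite[Theorem 3.10]{CLR} and adds convergence of the
discretizations.

\begin{cor}\label{cor:sob}
Let $2\le p<\infty$ and $0<s<1/p$. Then $U$ is an $H^s_p$-valued random variable,
$U^N\to U$ in $H^s_p$ in probability, and Theorem \ref{thm:posterior} holds with
$F=H^s_p$.
\end{cor}

\begin{proof}
Fix $\sigma\in(s,1/p)$ and put $p'=p/(p-1)$. If $R$ is a product of subintervals
of $[0,1]$, then $|\widehat{1_R}(\zeta)|\le3^d\prod_i(1+|\zeta_i|)^{-1}$. Also
$(1+|\zeta|^2)^{1/2}\le\prod_i(1+|\zeta_i|)$. Since $(1-\sigma)p'>1$, the
Hausdorff--Young inequality gives
\begin{equation}\label{eq:box}
\sup_R\|J^\sigma1_R\|_p\le C\,\Big\|\prod_i(1+|\zeta_i|)^{\sigma-1}\Big\|_{p'}<\infty .
\end{equation}
Each $g_b$ in \eqref{eq:diff} is a difference of two such indicators, so
\eqref{eq:interp} gives $\|J^sg_b\|_p\le CN^{-(1-s/\sigma)/p}$. By Lemma
\ref{lem:key}, applied to the functions $J^sg_b$, the sequence $(U^N)$ is Cauchy
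in probability in $H^s_p$. Its limit is $U$ by Theorem \ref{thm:prior}, because
$H^s_p$ embeds continuously in $L^p$. The proof of Theorem \ref{thm:posterior}
applies unchanged.
\end{proof}

Now let $\alpha<2$. Take the arrival times $\Gamma_k$ of a unit rate Poisson
process, independent uniform points $V_k$ in $T$, and independent symmetric signs
$\rho_k$, the three sequences being independent. Put
\[
\widetilde U^N(x)=C_\alpha^{1/\alpha}\sum_{k=1}^N\rho_k\Gamma_k^{-1/\alpha}
1_{\{V_k\le x\}},\qquad
C_\alpha^{-1}=\int_0^\infty t^{-\alpha}\sin t\,dt .
\]
LePage's theorem \cite[Theorem 3.9.1]{ST} says that $\widetilde U^N(x)$ converges
almost surely for each $x\in T$, and that the limit $\widetilde U$ has the
finite-dimensional distributions of $U$. We use it only to identify the limit in
part (i) below.

\begin{prop}\label{prop:lepage}
Let $F$ be one of the spaces in Theorem \ref{thm:posterior} or Corollary
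\ref{cor:sob}. Let $\nu_N$ and $\mu$ be the laws of $\widetilde U^N$ and $U$ on
$F$, let $\Phi$ be admissible, and let $y\in G$. Then
\begin{itemize}
\item[(i)] $\nu_N^y\to\mu^y$ weakly;
\item[(ii)] $\sup_B|\nu_N^y(B)-\mu^y(B)|=1$ for every $N$, where $B$ runs over the
Borel subsets of $F$.
\end{itemize}
\end{prop}

\begin{proof}
(i) We may assume $p\ge2$, and we take $s=0$ when $F=L^p(T)$. By
\eqref{eq:interp} and \eqref{eq:box}, the functions
$g_k=J^s1_{\{x\in T:\,V_k\le x\}}$ are uniformly bounded in $L^p$. Take copies
$\xi_k$ of $\xi$, independent of each other and of everything else. The products
$\rho_k|\xi_k|$ are again independent copies of $\xi$, with conditional means
$m_1\rho_k$ given the signs. Jensen's inequality and the computation
\eqref{eq:gauss}, with $W_k=\Gamma_k^{-2/\alpha}$, give for $L>N$
\[
\E\big[\|\widetilde U^L-\widetilde U^N\|_F^p\,\big|\,(\Gamma_k),(V_k)\big]
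\le C\Big(\sum_{k>N}\Gamma_k^{-2/\alpha}\Big)^{p/2}.
\]
The right side tends to zero almost surely, since $\Gamma_k/k\to1$ and $\alpha<2$.
Thus $(\widetilde U^N)$ is Cauchy in probability in $F$. Its limit is
$\widetilde U$, as both are limits in measure on $\Omega\times T$. By Remark
\ref{rem:law} this limit has law $\mu$, and we conclude as in Theorem
\ref{thm:posterior}.

(ii) For $u\in F$ put
\[
D(u)=\big|\{(x,x')\in T^2:u(x)=u(x')\}\big|
=\lim_{n\to\infty}\iint_{T^2}e^{-n|u(x)-u(x')|}\,dx\,dx'.
\]
This is a pointwise limit of continuous functions on $F$, so $B=\{D=0\}$ is a
Borel set. The function $\widetilde U^N$ takes finitely many values, so it has a
level set of positive measure in $T$. Hence $\nu_N(B)=0$.

For distinct $x,x'\in(0,1]^d$, the variable $U(x)-U(x')$ has characteristic
function $\exp(-c|t|^\alpha)$, where $c>0$ is the measure of the symmetric
difference of $[0,x]$ and $[0,x']$. It therefore has a density. By Fubini's
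theorem $\E D(U)=0$, so $\mu(B)=1$. Each posterior is absolutely continuous with
respect to its prior, so $\nu_N^y(B)=0$ and $\mu^y(B)=1$.
\end{proof}

\begin{remark}
Part (ii) contradicts \cite[Theorem 4.3]{CLR} as stated. With
$\ell=e^{-\Phi(\cdot,y)}$, the computation given there shows that
\[
\E\,\bigg|\frac{\ell(\widetilde U^N)}{\E\ell(\widetilde U^N)}
-\frac{\ell(\widetilde U)}{\E\ell(\widetilde U)}\bigg|\to0 .
\]
This is correct, and it also follows from the convergence in probability proved in
(i). It says that the posteriors of the parameters $(\rho_k,\Gamma_k,V_k)_k$
converge in total variation. It does not transfer to $F$, because
$\widetilde U^N$ and $\widetilde U$ are different functions of those parameters.
\end{remark}

\section{Conclusions}\label{sec:end}

Refining the grid changes the contribution of each cell only on a set of measure
at most $d/N$. The random variances of the cells add up to a variable whose law
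does not depend on the grid. These two facts give the $L^p$-regularity of the
sheet, the convergence of its discretizations and the convergence of the
posteriors. We have left two questions aside.
\begin{itemize}
\item For $p<2$ the rate in \eqref{eq:rate} is inherited from $L^2$, and we have
not tried to optimize it.
\item The hierarchical priors of \cite{SSCR}, whose stability index varies in
space, also have conditionally Gaussian increments. It would be interesting to
study their continuum limits through \eqref{eq:gauss}.
\end{itemize}

\end{document}
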